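# Sharp waiting-time conditions for the triple-adaptive subgradient extragradient method for bilevel split variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ceng, Ghosh, Shehu and Yao proved strong convergence of an inertial subgradient extragradient method for a bilevel split pseudomonotone variational inequality constrained by the common fixed points of $N$ nonexpansive mappings. Their method applies these mappings cyclically. We keep their assumptions and study how far the order may depart from the cyclic one. Let $\beta_t$ be the upper-level step size, and let $m_t$ be the number of steps needed, from time $t$ on, to use every mapping. If $\beta_t$ is nonincreasing and $1/\beta_t$ has bounded increments, the method converges strongly whenever $m_t=O(\beta_t^{-1/2})$. For such step sizes, in infinite dimensions and for $N\ge13$, every nondecreasing bound on $m_t$ that is not $O(\beta_t^{-1/2})$ admits a counterexample. In finite dimensions, convergence holds for all data exactly when $\beta_t+\dots+\beta_{t+m_t-1}\to0$. With step sizes and relaxation parameters damped online, the method converges strongly for every order that uses each mapping infinitely often. Our counterexample also yields twelve closed convex cones and a sequence of successive projections onto them that does not converge weakly.

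**MSC:** 65K15; 47H05; 47H09; 47J25

**Keywords:** Subgradient extragradient method; Bilevel split variational inequality; Demimetric mapping; Common fixed point; Non-cyclic order; Unrestricted products

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H_1$, with metric projection $P_C$. For $A:\mathcal H_1\to\mathcal H_1$, let $\mathrm{VI}(C,A)$ be the set of $x^*\in C$ such that $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$. Korpelevich's extragradient method [1] approximates such points with two projections onto $C$ per step. The subgradient extragradient method [2] replaces the second one by a projection onto a half-space.

Split problems [3] add a constraint in a second Hilbert space $\mathcal H_2$. Given a bounded linear operator $T:\mathcal H_1\to\mathcal H_2$, a mapping $S$ on $\mathcal H_2$, and nonexpansive mappings $S_1,\dots,S_N$ on $\mathcal H_1$, put
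$$\Omega=\{z\in \mathrm{VI}(C,A):Tz\in\mathrm{Fix}(S)\},\qquad \Xi_i=\mathrm{Fix}(S_i)\cap\Omega,\qquad \Xi=\bigcap_{i=1}^N\Xi_i .$$
Extending [4], Ceng, Ghosh, Shehu and Yao [5] studied the bilevel problem
$$\text{find } q^*\in\Xi\ \text{ such that }\ \langle(\rho F-f)q^*,p-q^*\rangle\ge0\quad\forall p\in\Xi, \tag{1.1}$$
where $F$ is strongly monotone and $f$ is a contraction. Each iteration of their method uses one mapping $S_i$, one subgradient extragradient step, one split step, and an upper-level step of size $\beta_t$. Their main result [5, Theorem 3.1] gives strong convergence to $q^*$ when $S_1,\dots,S_N$ are used cyclically.

In this paper an *order* is any sequence $i(1),i(2),\dots$ in $\{1,\dots,N\}$ that takes every value infinitely often. Its *waiting time* is
$$m_t=\min\bigl\{m:\{i(t),\dots,i(t+m-1)\}=\{1,\dots,N\}\bigr\}.$$
The cyclic order has $m_t=N$. Halpern-type and hybrid steepest descent methods with cyclic orders were studied in [6, 7, 8]. The extensions to other prescribed orders that we know of [9, 10, 11] assume that each index recurs within a bounded number of steps.

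More is known when there is no upper level. Tseng [12] treated quasi-cyclic orders, whose waiting times grow slowly. Arbitrary orders are allowed in finite dimensions [12, 13]. In Hilbert space, products of projections in arbitrary order converge weakly for finitely many subspaces [14] and for three convex sets [16], while norm convergence can fail [18, 19, 20]. Whether weak convergence holds for any finite number of convex sets is a long-standing question [15, 16, 17].

Call $\{\beta_t\}$ *regular* if it is nonincreasing and $\sup_t(1/\beta_{t+1}-1/\beta_t)<\infty$. Examples are the positive multiples of $(t+1)^{-a}$ with $0<a\le1$. Under the assumptions of [5], and with no change to the algorithm except the order, we prove the following.

1. For regular $\{\beta_t\}$, the iterates converge strongly to $q^*$ if $m_t=O(\beta_t^{-1/2})$ (Theorem 3.2).
2. For regular $\{\beta_t\}$, $\dim\mathcal H_1=\infty$ and $N\ge13$, this is the exact threshold among nondecreasing bounds on $m_t$ (Theorem 4.1).
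3. If $\dim\mathcal H_1<\infty$, an order gives convergence for all data if and only if $\beta_t+\dots+\beta_{t+m_t-1}\to0$ (Theorems 3.2 and 4.1).

For $\beta_t=1/(t+2)$, the admissible waiting times are thus $O(\sqrt t)$ in infinite dimensions and $o(t)$ in finite dimensions. The positive statements follow from Theorem 3.1, which contains [5, Theorem 3.1]. That theorem also gives an online choice of parameters that works for every order (Corollary 3.1). Finally, the construction behind statement 2 answers the question on products of projections in the negative (Corollary 4.1). We are not aware of an earlier counterexample.

Section 2 collects the tools, Section 3 proves convergence, and Section 4 gives the examples.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A mapping $U$ on a Hilbert space $\mathcal H$ is:

(i) *nonexpansive* if it is $1$-Lipschitz;

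(ii) *$\eta$-strongly monotone*, with $\eta>0$, if $\langle Ux-Uy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$;

(iii) *pseudomonotone* if $\langle Ux,y-x\rangle\ge0$ implies $\langle Uy,y-x\rangle\ge0$;

(iv) *$\tau$-demimetric*, with $\tau<1$, if $\mathrm{Fix}(U)\ne\emptyset$ and $\langle x-Ux,x-p\rangle\ge\frac{1-\tau}2\|x-Ux\|^2$ for all $x\in\mathcal H$ and $p\in\mathrm{Fix}(U)$.

In case (iv), $\mathrm{Fix}(U)$ is exactly the set of $p$ satisfying that inequality for all $x$, so it is closed and convex. We say that $I-U$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $Ux=x$.

**Lemma 2.1** (See [21]) *For a nonempty closed convex set $K$, we have $y=P_Kx$ if and only if $y\in K$ and $\langle x-y,p-y\rangle\le0$ for all $p\in K$. If $U$ is nonexpansive, then $I-U$ is demiclosed at zero.*

**Lemma 2.2** (See [7, 8]) *Let $F$ be $\kappa$-Lipschitz and $\eta$-strongly monotone, let $0<\rho<2\eta/\kappa^2$, and put $\zeta=1-\sqrt{1-\rho(2\eta-\rho\kappa^2)}$. For $0<s\le1$, the mapping $I-s\rho F$ is $(1-s\zeta)$-Lipschitz.*

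**Lemma 2.3** (Minty's lemma; see [5, Lemma 2.3]) *If $A$ is continuous and pseudomonotone, then $\mathrm{VI}(C,A)=\{z\in C:\langle Ap,p-z\rangle\ge0\ \forall p\in C\}$.*

**Lemma 2.4** (Kirszbraun–Valentine [22]) *A nonexpansive mapping from a subset of $\mathcal H$ into $\mathcal H$ has a nonexpansive extension to $\mathcal H$.*

We also use two standard facts on curves. Lipschitz curves in $\mathcal H$ are differentiable almost everywhere. Uniformly bounded, uniformly Lipschitz curves $X_n:[0,1]\to\mathcal H$ have a subsequence and a Lipschitz limit $X$ such that $X_n(u_n)\rightharpoonup X(u)$ whenever $u_n\to u$. The latter follows by diagonal extraction at the rational points.

## 3 Convergence analysis

The following assumptions hold throughout this section.

- **(A1)** $T$ is nonzero, bounded and linear, $S$ is $\tau$-demimetric, and $I-S$ is demiclosed at zero.
- **(A2)** $A$ is pseudomonotone and $L$-Lipschitz on $\mathcal H_1$, and $\|Au\|\le\liminf\|Au_n\|$ whenever $C\ni u_n\rightharpoonup u$.
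- **(A3)** $S_1,\dots,S_N$ are nonexpansive and $\Xi\neq\emptyset$.
- **(A4)** $F,\rho,\zeta$ are as in Lemma 2.2, and $f$ is $\nu$-Lipschitz with $0\le\nu<\zeta$.
- **(A5)** $\beta_t,\gamma_t,\varepsilon_t>0$, $\beta_t+\gamma_t<1$, $\beta_t\to0$, $\sum_t\beta_t=\infty$, $\varepsilon_t=o(\beta_t)$ and $\liminf\gamma_t>0$.

The one remaining assumption of [5] is used only where stated.

- **(A6)** $\limsup\gamma_t<1$.

The sets $\Xi_i$ are closed and convex. By Lemma 2.2, $P_\Xi(I-\rho F+f)$ is a contraction, so (1.1) has a unique solution $q^*$.

**Algorithm 3.1** (Algorithm 3.1 of [5] with a general order)

**Initialization:** Choose $\lambda_1>0$, $\mu\in(0,1)$, $\alpha\in[0,1)$, $0<\epsilon\le\bar\sigma$ and $x_0,x_1\in\mathcal H_1$. For $t\ge1$, perform the following steps.

*Step 1.* Choose $\alpha_t\in[0,\alpha]$ with $\alpha_t\|x_t-x_{t-1}\|\le\varepsilon_t$.

*Step 2.* Put $w_t=S_{i(t)}x_t+\alpha_t(S_{i(t)}x_t-S_{i(t)}x_{t-1})$ and $y_t=P_C(w_t-\lambda_tAw_t)$.

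*Step 3.* With $C_t=\{y:\langle w_t-\lambda_tAw_t-y_t,y-y_t\rangle\le0\}$, put
$$v_t=P_{C_t}(w_t-\lambda_tAy_t),\qquad d_t=T^*(I-S)Tv_t,\qquad z_t=v_t-\sigma_td_t,$$
where $\sigma_t\in[\epsilon,\bar\sigma]$ satisfies $(\sigma_t+\epsilon)\|d_t\|^2\le(1-\tau)\|(I-S)Tv_t\|^2$.

*Step 4.* Put $x_{t+1}=\beta_tf(x_t)+\gamma_tx_t+((1-\gamma_t)I-\beta_t\rho F)z_t$. Set
$$\lambda_{t+1}=\min\Bigl\{\lambda_t,\ \mu\frac{\|w_t-y_t\|^2+\|v_t-y_t\|^2}{2\langle Aw_t-Ay_t,v_t-y_t\rangle}\Bigr\}$$
if the denominator is positive, and $\lambda_{t+1}=\lambda_t$ otherwise.

*Remark 3.1* If $2\epsilon\|T\|^2\le1-\tau$, then $\sigma_t=\epsilon$ is always admissible. Step 1 gives $\|w_t-S_{i(t)}x_t\|\le\varepsilon_t$.

We use the notation
$$\theta_t=1-\gamma_t,\quad \bar x_t=\gamma_tx_t+\theta_tz_t,\quad \Gamma_t=\|x_t-q^*\|^2,\quad h=(f-\rho F)q^*,\quad \chi=\zeta-\nu,$$
$$r_t=\bigl(\|w_t-y_t\|^2+\|v_t-y_t\|^2+\|v_t-z_t\|^2+\|z_t-x_t\|^2\bigr)^{1/2}.$$
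By (1.1), $\langle h,p-q^*\rangle\le0$ for all $p\in\Xi$. Under (A6), $\inf_t\theta_t>0$.

The first three lemmas adapt estimates of [5]. We prove them because we need them for the individual sets $\Xi_i$ and along subsequences.

**Lemma 3.1** *There are $c>0$ and $t_0$ such that, for $t\ge t_0$ and $p\in\Xi_{i(t)}$,*
$$\|z_t-p\|\le\|x_t-p\|+\varepsilon_t,\qquad \|\bar x_t-p\|^2\le(\|x_t-p\|+\varepsilon_t)^2-c\,\theta_tr_t^2 .$$

*Proof* The sequence $\{\lambda_t\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/L\}$. Hence $\lambda_t/\lambda_{t+1}\to1$. We have $p\in C\subset C_t$, $v_t\in C_t$ and $\langle Ay_t,p-y_t\rangle\le0$. Therefore
$$\begin{aligned}\|v_t-p\|^2&\le\|w_t-p\|^2-\|w_t-v_t\|^2+2\lambda_t\langle Ay_t,y_t-v_t\rangle\\
&\le\|w_t-p\|^2-\|w_t-y_t\|^2-\|v_t-y_t\|^2+2\lambda_t\langle Aw_t-Ay_t,v_t-y_t\rangle\\
&\le\|w_t-p\|^2-\Bigl(1-\mu\frac{\lambda_t}{\lambda_{t+1}}\Bigr)\bigl(\|w_t-y_t\|^2+\|v_t-y_t\|^2\bigr).\end{aligned}$$
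Since $Tp\in\mathrm{Fix}(S)$,
$$\|z_t-p\|^2\le\|v_t-p\|^2-\sigma_t(1-\tau)\|(I-S)Tv_t\|^2+\sigma_t^2\|d_t\|^2\le\|v_t-p\|^2-\frac{\epsilon}{\bar\sigma}\|v_t-z_t\|^2 .$$
Also $\|w_t-p\|\le\|x_t-p\|+\varepsilon_t$. This proves the first claim. The second follows from these inequalities, $\liminf\gamma_t>0$, and the identity
$$\|\bar x_t-p\|^2=\gamma_t\|x_t-p\|^2+\theta_t\|z_t-p\|^2-\gamma_t\theta_t\|z_t-x_t\|^2.\qquad\square$$

**Lemma 3.2** *The sequence $\{x_t\}$ is bounded, and there is $M>0$ such that, for $t\ge t_0$,*
$$\|x_{t+1}-x_t\|\le\theta_tr_t+M\beta_t, \tag{3.1}$$
$$\|x_{t+1}-p\|\le\|x_t-p\|+M\beta_t\quad\forall p\in\Xi_{i(t)}, \tag{3.2}$$
$$\ell_t:=\Gamma_t-\Gamma_{t+1}+M\beta_t\ \ge\ c\,\theta_tr_t^2, \tag{3.3}$$
$$\Gamma_{t+1}\le(1-\chi\beta_t)\Gamma_t+2\beta_t\langle h,x_{t+1}-q^*\rangle+o(\beta_t). \tag{3.4}$$

*Proof* Let $V_t=I-(\beta_t/\theta_t)\rho F$. Then
$$x_{t+1}-q^*-\beta_th=\beta_t(f(x_t)-f(q^*))+\gamma_t(x_t-q^*)+\theta_t(V_tz_t-V_tq^*).$$
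By Lemmas 2.2 and 3.1, the right side has norm at most $(1-\chi\beta_t)\|x_t-q^*\|+\varepsilon_t$. Since $\varepsilon_t/\beta_t$ is bounded, induction shows that $\{x_t\}$ is bounded. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, with $b=\beta_th$, now gives (3.4).

The sequence $\{z_t\}$ is bounded too, so $x_{t+1}-\bar x_t=\beta_t(f(x_t)-\rho Fz_t)=O(\beta_t)$. Together with Lemma 3.1, this gives (3.1)–(3.3). $\square$

**Lemma 3.3** *If $t_n\to\infty$, $i(t_n)=i$, $r_{t_n}\to0$ and $x_{t_n}\rightharpoonup z$, then $z\in\Xi_i$.*

*Proof* All limits are taken along $t=t_n$. The points $w_t,y_t,v_t$ converge weakly to $z$, so $z\in C$. Since $S_ix_t-x_t\to0$, Lemma 2.1 gives $S_iz=z$. Next, $\epsilon\|d_t\|\le r_t$, so
$$\tfrac{1-\tau}2\|(I-S)Tv_t\|^2\le\langle d_t,v_t-q^*\rangle\to0 .$$
Hence $Tz\in\mathrm{Fix}(S)$.

If $Az=0$, then $z\in\mathrm{VI}(C,A)$. Otherwise $\liminf\|Ay_t\|>0$, and we argue as in [5, 23]. Fix $p\in C$. Lemma 2.1 gives $\lambda_t\langle Aw_t,p-y_t\rangle\ge\langle w_t-y_t,p-y_t\rangle$. It follows that $a_t:=\max\{0,-\langle Ay_t,p-y_t\rangle\}\to0$. The points $p_t=p+a_tAy_t/\|Ay_t\|^2$ tend to $p$ and satisfy $\langle Ay_t,p_t-y_t\rangle\ge0$. Pseudomonotonicity gives $\langle Ap_t,p_t-y_t\rangle\ge0$, and in the limit $\langle Ap,p-z\rangle\ge0$. Lemma 2.3 completes the proof. $\square$

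Fix $\theta>0$. A *sweep* is a finite interval $J$ of integers such that, for each $i$, some $t\in J$ has $i(t)=i$ and $\theta_t\ge\theta$. Under (A6) we take $\theta=\inf_t\theta_t$, so a sweep is just an interval in which every index occurs.

At the critical waiting time, the estimates above no longer force the iterates to stay close together during a sweep. They only bound the length of the path. The next lemma handles this case.

**Lemma 3.4** *Assume (A6). Let $J_n=[s_n,s_n')$ be sweeps with $s_n\to\infty$,*
$$\sum_{t\in J_n}(\beta_t+\ell_t)\to0,\qquad \sup_n\sum_{t\in J_n}\|x_{t+1}-x_t\|<\infty .$$
*Suppose $x_{s_n}\rightharpoonup a$, $x_{s'_n}\rightharpoonup b$ and $x_{t_n}\rightharpoonup z$, where $s_n\le t_n\le s_n'$. Then $\|a-q^*\|\le\|b-q^*\|$. If equality holds, then $z\in\Xi$.*

*Proof* Translate the iterates and the sets $\Xi_i$ so that $q^*=0$. Divide $[0,1]$ into consecutive pieces indexed by $t\in J_n$, with lengths proportional to $\|x_{t+1}-x_t\|+1/|J_n|$. Let $X_n$ run affinely from $x_t$ to $x_{t+1}$ on piece $t$. Let $X_n^i$ be the continuous piecewise affine curve that starts at $0$, has the same derivative as $X_n$ on the pieces with $i(t)=i$, and is constant on the other pieces.

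These curves are uniformly Lipschitz. Along a subsequence they have Lipschitz weak limits $X$ and $X^i$, as in Section 2. We have $X=a+\sum_iX^i$ and $X(1)=b$, and $z$ is a value of $X$. Define the closed sets
$$E_i=\{u\in[0,1]:X(u)\in\Xi_i\}.$$

*Step 1. The set $E_i$ is nonempty, and $X^i$ is locally constant outside $E_i$.* By (3.3) and (3.1), both $r_t$ and $\|x_{t+1}-x_t\|$ tend to zero uniformly on $J_n$. Suppose that, along a subsequence, $u_n\to u$ and $u_n$ lies in a piece with index $i$. Lemma 3.3 then gives $u\in E_i$. Every sweep has such a piece, so $E_i\ne\emptyset$. For the same reason, a compact interval disjoint from $E_i$ meets no such piece when $n$ is large.

*Step 2. For $p\in\Xi_i$, the function $\langle X^i(\cdot),p\rangle$ is nondecreasing.* If $i(t)=i$, then (3.2) gives
$$2\langle x_{t+1}-x_t,p\rangle=\Gamma_{t+1}-\Gamma_t+\|x_t-p\|^2-\|x_{t+1}-p\|^2\ge-\ell_t-M_p\beta_t,$$
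with $M_p$ independent of $t$. So the total decrease of $\langle X_n^i(\cdot),p\rangle$ tends to zero.

*Step 3.* Let $u$ be a point where all $X^i$ are differentiable. By Step 2, $\langle\dot X^i(u),p\rangle\ge0$ for all $p\in\Xi_i$. By Step 1, $\dot X^i(u)=0$ unless $X(u)\in\Xi_i$. Thus $\langle\dot X^i(u),X(u)\rangle\ge0$, and
$$\|b\|^2-\|a\|^2=2\sum_{i=1}^N\int_0^1\langle\dot X^i(u),X(u)\rangle\,du\ge0 .$$

*Step 4.* Suppose that equality holds. Then every integrand vanishes almost everywhere. All but countably many points of $E_i$ are limits of points of $E_i$ from both sides. For almost every $u\in E_i$, the function
$$u'\mapsto\langle\dot X^i(u),X(u')\rangle$$
is nonnegative on $E_i$, vanishes at $u$, and is differentiable at $u$. Its derivative there is therefore zero, that is, $\langle\dot X^i(u),\dot X(u)\rangle=0$. By Step 1, this also holds almost everywhere outside $E_i$.

Summing over $i$ gives $\|\dot X\|^2=0$ almost everywhere, so $X\equiv z$. Since every $E_i$ is nonempty, $z\in\Xi$. $\square$

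**Theorem 3.1** *Assume (A1)–(A5). Let $J_k=[s_k,s_{k+1})$, $k\ge1$, be consecutive sweeps, and put*
$$B_k=\sum_{t\in J_k}\beta_t,\qquad D_k=\sum_{t\in J_k}(1-\gamma_t)\le|J_k| .$$
*Suppose that $B_k\to0$ and that one of the following holds:*

(a) *$D_kB_k\to0$;*

(b) *(A6) holds, $\sup_kD_kB_k<\infty$ and $B_{k+1}/B_k\to1$;*

(c) *(A6) holds and $\dim\mathcal H_1<\infty$.*

*Then every sequence $\{x_t\}$ generated by Algorithm 3.1 converges strongly to $q^*$.*

*Proof* Put $G_k=\Gamma_{s_k}$. By (3.3), for large $k$,
$$\Gamma_t\le G_k+MB_k\qquad(s_k\le t\le s_{k+1}). \tag{3.5}$$
It therefore suffices to show that $G:=\limsup G_k$ is zero. Suppose that $G>0$.

*Step 1. A positive average.* Let $t_k\in[s_k,s_{k+1}]$ maximize $\langle h,x_t-q^*\rangle$, and call the maximum $\pi_k$. Iterating (3.4) over $J_k$ gives
$$G_{k+1}\le\Pi_kG_k+(1-\Pi_k)\bigl(2\pi_k/\chi+o(1)\bigr),\qquad \Pi_k=\prod_{t\in J_k}(1-\chi\beta_t).$$
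Since $1-\Pi_k=\chi B_k+O(B_k^2)$,
$$G_{k+1}-G_k\le B_k\bigl(2\pi_k-\chi G_k+o(1)\bigr). \tag{3.6}$$

Choose $k_n'\to\infty$ with $G_{k_n'}\to G$. Since $B_k\to0$ and $\sum B_k=\infty$, there are $k_n\to\infty$ such that the intervals $K_n=[k_n,k_n')$ satisfy
$$W_n:=\sum_{k\in K_n}B_k\to\frac G{2M}.$$
By (3.5), $G_k\ge G/2-o(1)$ uniformly on $K_n$. Also $\liminf(G_{k_n'}-G_{k_n})\ge0$. Summing (3.6) over $K_n$ yields
$$\liminf_{n\to\infty}\frac1{W_n}\sum_{k\in K_n}B_k\pi_k\ge\frac{\chi G}4>0. \tag{3.7}$$

*Step 2. A limit measure.* The weak closure $\mathcal B$ of $\{x_t\}$ is bounded and lies in a separable subspace. It is therefore compact and metrizable in the weak topology. Put $\Lambda_k=B_k^{-1}\sum_{t\in J_k}\ell_t$. Let $\mathsf P_n$ be the probability measure on $\mathcal B^3\times[0,\infty]$ that assigns weight $B_k/W_n$ to
$$(x_{s_k},\,x_{s_{k+1}},\,x_{t_k},\,\Lambda_k),\qquad k\in K_n. \tag{3.8}$$
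Along a subsequence, $\mathsf P_n$ converges weakly to a probability measure $\mathsf P$. Denote the coordinates by $(a,b,z,\Lambda)$. The integrals
$$\int\Lambda\,d\mathsf P_n=M+\frac{G_{k_n}-G_{k_n'}}{W_n}$$
are bounded, so $\Lambda<\infty$ almost surely under $\mathsf P$.

A point of the support of $\mathsf P$ with $\Lambda<\infty$ is a limit of points (3.8) along some sequence $k\to\infty$. Along that sequence, $\sum_{J_k}\ell_t=O(B_k)\to0$. By (3.1), (3.3) and the Cauchy–Schwarz inequality,
$$\sum_{t\in J_k}\|x_{t+1}-x_t\|\le\Bigl(\frac{D_k}c\sum_{t\in J_k}\ell_t\Bigr)^{1/2}+MB_k=O\bigl(\sqrt{D_kB_k}\bigr)+MB_k. \tag{3.9}$$

*Step 3. We show that $z\in\Xi$ almost surely.* Consider a support point with $\Lambda<\infty$ and the corresponding sweeps.

In case (a), the lengths (3.9) tend to zero. For each $i$, choose $t\in J_k$ with $i(t)=i$ and $\theta_t\ge\theta$. Then $x_t\rightharpoonup z$, and $r_t\to0$ by (3.3). Lemma 3.3 gives $z\in\Xi_i$.

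In case (b), the lengths (3.9) are bounded. By Lemma 3.4, almost surely $\|a-q^*\|\le\|b-q^*\|$, with $z\in\Xi$ in case of equality. For continuous $\psi:\mathcal B\to\mathbb R$, summation by parts gives
$$\Bigl|\int(\psi(b)-\psi(a))\,d\mathsf P_n\Bigr|\le\frac{\|\psi\|_\infty}{W_n}\Bigl(B_{k_n}+B_{k'_n}+\sum_{k\in K_n}|B_{k+1}-B_k|\Bigr)\to0 .$$
Thus $a$ and $b$ have the same distribution under $\mathsf P$. The function $\|\cdot-q^*\|$ is bounded and weakly lower semicontinuous on $\mathcal B$, hence Borel. So $\|a-q^*\|$ and $\|b-q^*\|$ have the same integral, and equality holds almost surely.

In case (c), $x_{s_k}\to a$ in norm. Let $\mathcal I=\{i:a\in\Xi_i\}$. As long as only indices in $\mathcal I$ have been used since time $s_k$, (3.2) gives
$$\|x_t-a\|\le\|x_{s_k}-a\|+MB_k\to0\qquad(s_k\le t\le s_{k+1}).$$
If some index is not in $\mathcal I$, take the first $t\in J_k$ with $i(t)\notin\mathcal I$. Along a subsequence, $i(t)=i$ is fixed, $x_t\to a$ and $r_t\to0$. Lemma 3.3 gives $a\in\Xi_i$, a contradiction. Hence $a\in\Xi$, and the last display gives $z=a$.

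*Step 4.* By Step 3 and (1.1), $\int\langle h,z-q^*\rangle\,d\mathsf P\le0$. The integrand is weakly continuous, so this contradicts (3.7). $\square$

**Theorem 3.2** *Assume (A1)–(A6). Then $x_t\to q^*$ in each of the following cases:*

(i) *$\{\beta_t\}$ is regular and $\sup_tm_t^2\beta_t<\infty$;*

(ii) *$\dim\mathcal H_1<\infty$ and $\beta_t+\dots+\beta_{t+m_t-1}\to0$.*

*Proof* (i) Choose $K$ with $m_t\le K\beta_t^{-1/2}$ for all $t$. Put $s_1=1$ and $s_{k+1}=s_k+\lceil K\beta_{s_k}^{-1/2}\rceil$. Each $J_k=[s_k,s_{k+1})$ is a sweep. Regularity gives
$$0\le\frac1{\beta_t}-\frac1{\beta_{s_k}}=O(\beta_{s_k}^{-1/2})\qquad(s_k\le t\le s_{k+1}),$$
so $\beta_t/\beta_{s_k}\to1$ uniformly on this range. Consequently $B_k\sim K\beta_{s_k}^{1/2}$, $B_{k+1}/B_k\to1$ and $|J_k|B_k\to K^2$. Apply Theorem 3.1(b).

(ii) Put $s_1=1$ and $s_{k+1}=s_k+m_{s_k}$, and apply Theorem 3.1(c). $\square$

When nothing is known about the waiting times, the parameters can be adapted to the order as it is revealed.

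**Corollary 3.1** *Assume (A1)–(A4), and let the order be arbitrary. Divide time into consecutive blocks, closing a block as soon as every index has occurred in it. At the $j$th step $t$ of the $k$th block, take $\beta_t=1/(4kj^2)$, $\varepsilon_t=\beta_t/k$, and*
$$1-\gamma_t=\begin{cases}1/2&\text{if $i(t)$ is new in this block or } j\le\sqrt k,\\ 1/(2j^2)&\text{otherwise.}\end{cases}$$
*Then $x_t\to q^*$.*

*Proof* The blocks are sweeps with $\theta=1/2$. We have $1/(4k)\le B_k\le1/(2k)$ and $D_k\le N+\sqrt k+1$. Thus (A5) and condition (a) of Theorem 3.1 hold. $\square$

*Remark 3.2*

(i) For the cyclic order under (A1)–(A6), take $|J_k|=N$. Theorem 3.1(a) then gives [5, Theorem 3.1], with no regularity assumption on $\{\beta_t\}$.

(ii) The Cauchy–Schwarz estimate (3.9) is the usual device for quasi-cyclic orders [12]. The first-exit argument in case (c) comes from the finite-dimensional theory of unrestricted products [12, 13]. Step 2 is a form of Krylov–Bogolyubov averaging. The additional ingredient that reaches the endpoint $m_t=O(\beta_t^{-1/2})$ is Lemma 3.4.

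## 4 Examples showing sharpness

Lemma 3.4 restricts paths of bounded length. We now construct closed paths of increasing length that finitely many nonexpansive mappings can follow with arbitrarily small error. Joining successive orthonormal vectors by quarter turns with summable errors is an idea of [18, 19, 20]. Here the turns are arranged so that they can be traversed again and again.

**Lemma 4.1** *Every infinite-dimensional Hilbert space contains an orthonormal sequence $\{e_n\}$ and a polygonal line with vertices $z^0=0,z^1=e_1,z^2,\dots$ of norm less than $3$, whose edges are nondegenerate and colored with seven colors, such that:*

(i) *for each $n\ge3$, some vertex $z^{k_n}$ is a positive multiple of $e_n$, and all seven colors occur before it;*

(ii) *$\langle z^k-z^{k-1},z\rangle\ge0$ whenever $z$ lies on an edge with the same color as $[z^{k-1},z^k]$, including that edge itself.*

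*Proof* The first edge alone has color 7. The rest of the line consists of blocks $j=1,2,\dots$, and block $j$ leads from a multiple of $e_j$ to a multiple of $e_{j+1}$. It uses an auxiliary subspace of dimension $d=2^{j+5}$. These subspaces are orthogonal to each other and to all $e_n$.

*Construction of block $j$.* Let $a_1,\dots,a_d$ be an orthonormal basis of the auxiliary subspace. Define a skew-symmetric operator $Y$ on it by $\langle Ya_l,a_{l'}\rangle=\operatorname{sign}(l-l')$. For small $s>0$, the orthonormal basis $b_l=\exp(sY)a_l$ satisfies, for some $\delta>0$,
$$\langle b_l,a_{l'}\rangle\ge\delta,\qquad\langle a_l,b_{l'}\rangle\le-\delta\qquad(l'<l). \tag{4.1}$$
Fix an integer $Q\ge(4d/\delta)^2$. Divide $[0,\pi/2]$ into $d$ equal sectors. Divide the $l$th sector into $Q^l$ intervals of equal length $\Delta_l$. Put
$$g_l=\sqrt{\Delta_l/d},\qquad e(\phi)=\cos\phi\,e_j+\sin\phi\,e_{j+1}.$$
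Take the intervals in increasing order. For an interval $[\phi,\phi+\Delta_l]$, append three edges to the current vertex $R\,e(\phi)$:
$$R\,e(\phi)\ \longrightarrow\ R\,e(\phi)+g_la_l\ \longrightarrow\ R'e(\phi+\Delta_l)+g_lb_l\ \longrightarrow\ (R'+2g_l^2)\,e(\phi+\Delta_l),$$
where $R'=R\exp(8\Delta_l/d)$. Color them $1,2,3$ if $j$ is odd and $4,5,6$ if $j$ is even.

The three edges multiply the radius $R\ge1$ by at most $\exp(10\Delta_l/d)$. All blocks together multiply it by at most $\exp(5\pi/32)<2$. Hence all radii lie in $[1,2]$, all vertices have norm less than $3$, and (i) holds.

*Verification of (ii).* Distinct blocks of equal parity are orthogonal. It is therefore enough to test an edge in sector $l$ against an endpoint of an edge of the same type in sector $l'$ of the same block. Write the component of that endpoint in $\operatorname{span}\{e_j,e_{j+1}\}$ as $\varrho\,e(\psi)$. Here $1\le\varrho\le2$, and $\psi$ lies in sector $l'$.

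For the first type, the edge vector is $g_la_l$, and the inner product is $0$ or $g_l^2$.

For the third type, the edge vector is $2g_l^2e(\phi+\Delta_l)-g_lb_l$. Its first term contributes a nonnegative amount, which is at least $g_l^2$ if $l'=l$. Its second term contributes $0$ if $l'\ne l$, and at least $-g_l^2$ if $l'=l$.

For the second type, the inner product is
$$\varrho\int_\phi^{\phi+\Delta_l}R\exp\Bigl(\frac{8(s-\phi)}d\Bigr)\Bigl[\frac8d\cos(\psi-s)+\sin(\psi-s)\Bigr]ds+g_lg_{l'}\langle b_l-a_l,v\rangle,$$
where $v\in\{a_{l'},b_{l'}\}$. There are two cases.

- If $l'\ge l$, then $-\pi/(2d)\le\psi-s\le\pi/2$, and the square bracket is at least $2/d$. The first term is at least $2\Delta_l/d=2g_l^2$, and the second is at least $-2g_l^2$.
- If $l'<l$, the first term is at least $-4\Delta_l$. By (4.1), the second is at least $\delta g_lg_{l'}\ge\delta\sqrt Q\,\Delta_l/d\ge4\Delta_l$.

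In both cases the sum is nonnegative. $\square$

By an *arc* we mean a curve on the sphere of radius $3$ about the origin of the form
$$\xi(\phi)=o+R(\cos\phi\;a+\sin\phi\;b),\qquad0\le\phi\le\Phi,$$
where $0<\Phi\le\pi$, $0<R\le3$, the vectors $a,b$ are orthonormal, and $o\perp a,b$.

**Lemma 4.2** *Every infinite-dimensional Hilbert space contains a unit vector $e_1$ and closed curves $\mathcal L_n$, $n\ge3$, each a finite chain of arcs colored with eleven colors, such that:*

(i) *each $\mathcal L_n$ uses all colors, and the endpoints of its arcs include a point $p_n$ with $\langle p_n,e_1\rangle=1$ and a point $p_n'\perp e_1$;*

(ii) *if $\xi$ and $\tilde\xi$ are distinct arcs of the same color, in the same curve or in different curves, then $\langle\xi(\phi),\tilde\xi(\psi)\rangle$ is nondecreasing in each variable.*

*Proof* Construct the line of Lemma 4.1 in a closed subspace of infinite dimension and infinite codimension. For each $n\ge3$, follow it from $0$ to $z^{k_n}$ and return to $0$ along one more edge, of color 8. Choose orthonormal vectors $u_{n,k}$, for $n\ge3$ and $1\le k\le k_n+1$, orthogonal to the subspace.

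Lift the $k$th edge of this polygon by
$$z\mapsto z+\sqrt{9-\|z\|^2}\;u_{n,k}.$$
The image lies in the intersection of the sphere with an affine plane and is shorter than a semicircle. It is an arc, and it keeps the color of the edge.

For $k\le k_n$, join the lifts of edges $k$ and $k+1$ by
$$z^k+\sqrt{9-\|z^k\|^2}\,(\cos\phi\;u_{n,k}+\sin\phi\;u_{n,k+1}),\qquad0\le\phi\le\pi/2 .$$
Give this arc color 9 or 10 according to the parity of $k$. Close the curve by the quarter circle from $3u_{n,k_n+1}$ to $3u_{n,1}$, of color 11. Then (i) holds with $p_n=e_1+\sqrt8\,u_{n,1}$ and $p_n'=3u_{n,1}$.

Distinct arcs of the same color involve disjoint sets of vectors $u_{n,k}$. For colors 1–7, property (ii) therefore follows from Lemma 4.1(ii). Distinct arcs of color 8 are orthogonal. For colors 9–11, the inner product is constant. $\square$

**Theorem 4.1** *Fix parameter sequences satisfying (A5) and (A6).*

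(i) *Let $\dim\mathcal H_1=\infty$ and $N\ge13$, and let $\{\beta_t\}$ be regular. Let $\bar m_t\ge N$ be nondecreasing with $\sup_t\bar m_t^2\beta_t=\infty$. Then there are data satisfying (A1)–(A4), and an order with $m_t\le\bar m_t$ for all $t$, for which no sequence generated by Algorithm 3.1 converges strongly to $q^*$.*

(ii) *In any space $\mathcal H_1\ne\{0\}$, for any order with $\beta_t+\dots+\beta_{t+m_t-1}\not\to0$, there are data satisfying (A1)–(A4) for which no such sequence converges strongly to $q^*$.*

*Proof* In both parts take $C=\mathcal H_1=\mathcal H_2$, $A=0$, $T=S=F=I$, $\rho=1$ and $f\equiv e_1$, where $e_1$ is a unit vector. We shall choose the $S_i$ so that $0\in\Xi\subset e_1^\perp$. Then $q^*=0$ and $z_t=w_t$. If $x_t\to0$, then $w_t\to0$, and Remark 3.1 gives
$$x_{t+1}=U_tx_t+\beta_t(e_1+o(1)),\qquad U_t:=\gamma_tI+\theta_tS_{i(t)}. \tag{4.2}$$

(ii) Since $\beta_t\to0$, some index $j$ is absent from arbitrarily late intervals $[s,s')$ on which $\sum\beta_t$ is bounded away from zero. Put $S_j=0$ and $S_i=I$ for $i\ne j$. If $x_t\to0$, then (4.2) gives $x_{s'}-x_s=\sum_{s\le t<s'}\beta_t(e_1+o(1))$ on these intervals. This does not tend to zero, a contradiction.

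(i) *Step 1. The mappings.* Take the curves of Lemma 4.2. In Step 3 we shall choose numbers $\omega_n\in(0,1]$, with $\omega_n$ smaller than the angle $\Phi$ of every arc of $\mathcal L_n$. For $1\le i\le11$, put $S_i0=0$. On every arc $\xi$ of color $i$ in $\mathcal L_n$, put
$$S_i\xi(\phi)=\xi(\phi+\omega_n),\qquad0\le\phi\le\Phi-\omega_n .$$
This preserves norms and is an isometry on each arc. By Lemma 4.2(ii), it does not decrease inner products between points of distinct arcs. It is thus well defined and nonexpansive, and Lemma 2.4 extends it to $\mathcal H_1$. Let $S_{12}$ be the projection onto $e_1^\perp$, and let $S_i=I$ for $i\ge13$.

*Step 2. A tour of $\mathcal L_n$.* Let $\theta=\inf_t\theta_t>0$. If $i(t)$ is the color of an arc $\xi$ of $\mathcal L_n$ and $\phi\le\Phi-\omega_n$, the error bound for linear interpolation gives
$$\|U_t\xi(\phi)-\xi(\phi+\theta_t\omega_n)\|\le\omega_n^2 .$$
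Start with $\phi=0$ and repeat this index, adding $\theta_t\omega_n$ to $\phi$ each time, until $\phi>\Phi-\omega_n$. This takes at least one and at most $\pi/(\theta\omega_n)$ steps. Since the $U_t$ are nonexpansive, their product sends $\xi(0)$ to within $(\pi/\theta+3)\omega_n$ of $\xi(\Phi)$.

Do this for all arcs of $\mathcal L_n$ in turn, starting from $p_n$, and insert one step with index 12 at $p_n'$. Call the resulting list of indices a *tour*. A tour can start at any time $s$, and it uses all of $1,\dots,12$. Let $K_n$ be $\pi/\theta+3$ times the number of arcs of $\mathcal L_n$, so that $K_n$ does not depend on $\omega_n$. A tour occupying $[s,s')$ satisfies
$$s'-s\le K_n/\omega_n,\qquad\|U_{s'-1}\cdots U_sp_n-p_n\|\le K_n\omega_n. \tag{4.3}$$

*Step 3. The order.* Let $b=\sup_t(1/\beta_{t+1}-1/\beta_t)$. Then
$$1\le\beta_t/\beta_{t+1}\le1+b\beta_t. \tag{4.4}$$
In particular, $\bar m_{t-N}\sqrt{\beta_t}$ is unbounded.

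We define disjoint time intervals, called *epochs*, for $n=3,4,\dots$. Epoch $n$ starts at a time $t_n>N$, at least $N$ steps after the previous epoch ends, and we set $\omega_n=\sqrt{\beta_{t_n}}$. Choose $t_n$ so that $\omega_n$ is as small as Step 1 requires and
$$nK_n/\omega_n\ge N,\qquad(n+2)K_n\omega_n\le1,\qquad\bar m_{t_n-N}\ge3(n+2)K_n/\omega_n. \tag{4.5}$$

The epoch consists of *rounds*. A round begins with $\lceil nK_n/\omega_n\rceil$ idle steps, which run repeatedly through the indices $13,\dots,N$. It ends with a tour of $\mathcal L_n$. The epoch stops after the first round at whose end the sum of its step sizes $\beta_t$ is at least $1$. Outside the epochs, use the cyclic order.

A round uses every index and has at most $(n+2)K_n/\omega_n$ steps. If $t$ lies in epoch $n$ or in the $N$ steps before it, then
$$m_t\le3(n+2)K_n/\omega_n\le\bar m_t.$$
At all other times $m_t=N$. By (4.5), the step sizes of an epoch sum to at most $2$. Hence (4.4) gives
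$$\exp(-2b)\,\omega_n^2\le\beta_t\le\omega_n^2\quad\text{throughout epoch } n. \tag{4.6}$$

*Step 4. Failure of convergence.* Suppose $x_t\to0$, and let $n$ be large. Since $\|p_n\|=3$ and $\langle p_n,e_1\rangle=1$, formula (4.2) shows that an idle step of epoch $n$ satisfies
$$\|x_{t+1}-p_n\|=\|x_t-p_n\|-\bigl(\tfrac13+o(1)\bigr)\beta_t\le\|x_t-p_n\|-\tfrac14\beta_t .$$
The step sizes of a tour sum to at most $K_n\omega_n$. By (4.2), (4.3) and nonexpansiveness, a tour increases the distance to $p_n$ by at most $3K_n\omega_n$.

Let $P$ be the sum of the idle step sizes in a round. By (4.6), $P\ge \exp(-2b)\,nK_n\omega_n\ge64K_n\omega_n$ for large $n$. The round therefore reduces the distance to $p_n$ by at least
$$P/4-3K_n\omega_n\ge(P+K_n\omega_n)/5,$$
which is at least one fifth of the sum of its step sizes. So the epoch reduces this distance by at least $1/5$. But $x_t\to0$ implies $\|x_t-p_n\|=3+o(1)$ at both ends of the epoch, a contradiction. $\square$

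The theorem leaves open whether longer waiting times are admissible in infinite dimensions when $2\le N\le12$.

The same curves can also be followed by metric projections. For this we use a separation of time scales, as in [18, 19].

**Corollary 4.1** *Every infinite-dimensional real Hilbert space contains closed convex cones $\mathcal K_0,\dots,\mathcal K_{11}$ and a sequence $x_{t+1}=P_{\mathcal K_{i(t)}}x_t$, using each cone infinitely often, that does not converge weakly.*

*Proof* We work in $\mathcal H\times\mathbb R$, which is isometric to $\mathcal H$. In the proof of Lemma 4.2, let the last arc of $\mathcal L_n$ end at $3u_{n+1,1}$ instead of $3u_{n,1}$. This gives one infinite chain of arcs, and property (ii) still holds. Subdivide the arcs to obtain successive points $y_0,y_1,\dots$, including all endpoints, whose angular increments $\omega_j>0$ satisfy $\sum\omega_j^2\le1/12$.

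Let the piece from $y_{j-1}$ to $y_j=\xi(\phi)$ belong to the arc $\xi$, of color $c(j)$. Let $K_j$ be the closed convex cone generated by $\xi([\phi,\Phi])$ and all later arcs of that color. The tangent $\dot\xi(\phi)$ is orthogonal to $y_j$. It has nonnegative inner product with every point of $K_j$, by Lemma 4.2(ii) and the identity
$$\langle\dot\xi(\phi),\xi(\psi)\rangle=R^2\sin(\psi-\phi).$$
Hence $P_{K_j}(y_j-\omega_j\dot\xi(\phi))=y_j$. The same identity shows that $y_{j-1}\notin K_j$. By Taylor's formula, $\bar y_j:=P_{K_j}y_{j-1}$ satisfies $\|\bar y_j-y_j\|\le2\omega_j^2$.

Put $\delta_1=1$. Recursively choose an integer $n_j\ge1$ with $3(1+\delta_j^2)^{-n_j}\le\omega_j^2$, and set
$$\delta_{j+1}=\tfrac13\,\delta_j\|y_{j-1}-\bar y_j\|(1+\delta_j^2)^{-n_j}\in(0,\delta_j).$$
For $1\le c\le11$, define the nonnegative continuous sublinear function
$$\varphi_c=\sup\{\delta_j\operatorname{dist}(\cdot,K_j):c(j)=c\}.$$
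Let $\mathcal K_c$ be its epigraph, and let $\mathcal K_0=\mathcal H\times\{0\}$. Then $P_{\mathcal K_0}P_{\mathcal K_c}(x,0)=(Z_cx,0)$, where $Z_cx$ minimizes $\|y-x\|^2+\varphi_c(y)^2$ over $y$. The mapping $Z_c$ is nonexpansive.

Fix $j$ and put $c=c(j)$. For $x\in[y_{j-1},\bar y_j]$, the minimizer of $\|y-x\|^2+\delta_j^2\operatorname{dist}(y,K_j)^2$ is
$$x^+=\bar y_j+\frac{x-\bar y_j}{1+\delta_j^2}.$$
It equals $Z_cx$ whenever $\varphi_c(x^+)=\delta_j\operatorname{dist}(x^+,K_j)$. This condition holds for the first $n_j$ iterates starting from $y_{j-1}$. Indeed, the segment lies in every earlier cone $K_l$ of color $c$, so the earlier terms of the supremum vanish. The later terms are at most $3\delta_{j+1}$, while the $j$th term is at least $3\delta_{j+1}$. Consequently
$$\|Z_{c(j)}^{n_j}y_{j-1}-y_j\|\le3\omega_j^2 .$$

Start at $y_0$ and apply $Z_{c(1)}^{n_1},Z_{c(2)}^{n_2},\dots$ in turn. After the $j$th group, the iterate is within $3\sum\omega_l^2\le1/4$ of $y_j$. Since $\langle y_j,e_1\rangle$ takes each of the values $0$ and $1$ infinitely often, the iterates do not converge weakly. $\square$
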